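\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Sample Complexity of Stochastic Convex Optimization under
Markovian Sampling: Relaxation Time versus Mixing Time}
\author{Claude}
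\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing dimension-free guarantees for Lipschitz convex learning from one
Markov trajectory require about $\tau/\eps^2$ observations for excess risk
$\eps$, where $\tau$ is the mixing time. Estimating a mean requires only
$\theta/\eps^2$, where the relaxation time $\theta$ can be arbitrarily smaller.
We determine how convex learning depends on both quantities. Up to absolute
constants, its minimax sample complexity is
\[
 \min_{K\ge1}\Bigl\{\theta\,\eps^{-2-2/(2^K-1)}+(K-1)\tau\Bigr\},
\]
where mixing is measured at accuracy $\eps$. The mixing time therefore enters
additively, and $O(\theta/\eps^2+\tau\log\log(1/\eps))$ observations always
suffice. It cannot be removed: under a spectral gap alone the complexity is
$\Theta(\theta/\eps^4)$, and the iterated logarithm is necessary when
$\tau\asymp\theta/\eps^2$. A one-pass subgradient method attains the upper
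bound. The lower bound holds for reversible chains and for every learner, even
one that knows the chain and sees each sampled loss function in full. We also
give a procedure whose leading error depends only on the long-run variance of
the subgradients and that needs neither this variance nor the mixing time as
input.
\end{abstract}

\begin{quote}\small\noindent\textbf{Keywords:} stochastic convex optimization,
Markovian sampling, spectral gap, long-run variance, minimax lower bound
\end{quote}

\section{Introduction}

\subsection{Overview and Two Time Scales}

Dependence along a stationary Markov trajectory has two standard time scales.
The relaxation time $\trel$ governs the decay of correlations between fixed
functions of the state. The mixing time $\tmix$ governs approximate
independence in total variation. They can be far apart. A lazy walk on a
bounded-degree expander has bounded relaxation time, while its mixing time
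grows without bound with the graph.

The error of a sample mean is $O(\sqrt{\trel/T})$ in every dimension. For
Lipschitz convex optimization, the available dimension-free rate is instead
$\sqrt{\tmix/T}$, up to logarithms \citep{Duchi2012,Dorfman2022}. The stronger
notion appears because a learner evaluates losses at points computed from
earlier observations. A correlation bound for fixed functions does not apply at
such points. Uniform convergence does not help, since it fails in high
dimension even for independent data \citep{Shalev2009,Feldman2016}. We ask
whether the mixing time is a true cost of convex learning, and how large that
cost is.

Let $p$ minimize the population risk $F$ plus a quadratic penalty around a
fixed center, and let $y$ estimate $p$. With $F^*=\min F$, write
\begin{equation}\label{eq:split}
 F(y)-F^*=\{F(p)-F^*\}+\{F(y)-F(p)\}.
\end{equation}
The first term is regularization bias. The distance $\norm{y-p}$ can be bounded
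through subgradients at the single deterministic point $p$, so it involves only
$\trel$. Bounding the second term by this distance and balancing gives the slow
rate $(\trel/T)^{1/4}$. A second proximal step, centered at $y$, repairs much of
the loss. However, $y$ depends on the data, so this step must wait for the chain
to mix. With $K$ steps the rate becomes
\[
 (\trel/T)^{(1-2^{-K})/2},
\]
at the cost of $K-1$ mixing times. We show that no learner improves this
trade-off by more than a constant factor in sample size.
Table~\ref{tab:regimes} lists the resulting regimes.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Mixing time & Minimax sample complexity\\
\midrule
$\tau\lesssim\theta\eps^{-2}/\log\log(1/\eps)$ & $\theta\eps^{-2}$\\
$\tau\asymp\theta\eps^{-2}$ & $\tau\log\log(1/\eps)$\\
$\tau\asymp\theta\eps^{-a}$ for fixed $a\in(2,4]$ & $\tau$\\
$\tau\ge\theta\eps^{-4}$ & $\theta\eps^{-4}$\\
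\bottomrule
\end{tabular}
\caption{Regimes of Corollary~\ref{cor:main} for chains with $\trel\le\theta$
and $\tmix(\eps)\le\tau$.}
\label{tab:regimes}
\end{table}

\subsection{Contributions}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We prove a dimension-free bound for nonsmooth convex learning in which
the mixing time is an additive cost. The algorithm takes at most one subgradient
per observation and stores $O(1)$ vectors (Lemma~\ref{lem:prox};
Theorem~\ref{thm:upper}).
\item We remove the need to know any dependence parameter. With an empirical
proximal solver, the leading error is set by the long-run variance of the
subgradients (Theorem~\ref{thm:adapt}).
\item We prove a matching information-theoretic lower bound, which determines
the sample complexity up to absolute constants (Theorem~\ref{thm:lower};
Corollary~\ref{cor:main}). A spectral gap alone also fails to give the root-$T$
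rate for quadratic losses (Proposition~\ref{prop:smooth}).
\end{enumerate}

\subsection{Relation to Existing Work}

\citet{Duchi2012} established the $\sqrt{\tmix/T}$ rate for mirror descent, and
\citet{Agarwal2013} gave related online-to-batch bounds.
\citet{Dorfman2022} obtained that rate, up to logarithms, without knowing the
mixing time. Smooth problems are treated by \citet{Even2023} and
\citet{Beznosikov2023}. Multiplicative dependence on the mixing time is known to
be necessary when it is the only dependence parameter; see \citet{Duchi2012}
and, under a Polyak--\L{}ojasiewicz condition, \citet{Sarkar2026}. Their hard
instances use repeated observations and a two-state chain, respectively.
Correlations then last as long as mixing does, so these results do not separate
the two scales. Table~\ref{tab:work} gives the closest comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
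\toprule
Work & Sufficient sample size & Dependence input\\
\midrule
\citet{Duchi2012} & $\widetilde O(\tau/\eps^2)$ & $\tau$\\
\citet{Dorfman2022} & $\widetilde O(\tau/\eps^2)$ & none\\
Corollary~\ref{cor:main} (optimal)
 & $\Theta(\min_K\{\theta\eps^{-2-2/(2^K-1)}+(K-1)\tau\})$ & $\theta,\tau$\\
Theorem~\ref{thm:adapt} & $O(\theta/\eps^2)+\widetilde O(\tau)$ & none\\
\bottomrule
\end{tabular}
\caption{Dimension-free results for Lipschitz convex losses under Markovian
sampling.}
\label{tab:work}
\end{table}

Leading terms governed by an instance-dependent variance are known for linear
stochastic approximation \citep{Mou2022} and for regression with square loss
\citep{Ziemann2023,Ziemann2024}. Those results use quadratic structure, and
their burn-in depends on the dimension or the complexity of the class. We know
of no earlier dimension-free analogue for general convex losses, and of no lower
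bound separating the two time scales for this problem.

Our upper bound uses the iterative localization scheme that \citet{FKT2020}
introduced for private optimization. Here it removes sampling error, and the
radii shrink doubly exponentially so that few phases are needed. Such schedules,
and the resulting iterated logarithm, are familiar from batched bandits
\citep{Perchet2016,Gao2019}. The summation by parts in Lemma~\ref{lem:prox} is a
form of the Poisson-equation method \citep{BMP1990}. Hiding directions by a
rotation is a standard device in oracle lower bounds \citep{Nemirovski1983}. The
losses to which we apply it, indexed by separated subsets of an expander, appear
to be new.

Sections~\ref{sec:setup} and~\ref{sec:dependence} set out the model.
Sections~\ref{sec:upper} and~\ref{sec:adapt} give the upper bounds, and
Section~\ref{sec:lower} gives the lower bounds. All proofs are in the
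appendices.

\section{Convex Learning and Assumptions}\label{sec:setup}

A learner observes $Z_1,\ldots,Z_T$ and returns a point of a set
$\X\subset\R^d$. The population risk and excess risk are
\[
 F(x):=\int f(x,z)\,\pi(dz),\qquad \Ex(x):=F(x)-\min_{\X}F.
\]

\begin{assumption}[Markov sampling]\label{ass:markov}
The sequence $\{Z_t\}$ is a stationary Markov chain on a Polish space, with
kernel $P$ and invariant law $\pi$.
\end{assumption}

\begin{assumption}[Convex Lipschitz losses]\label{ass:loss}
The set $\X$ is compact and convex, with diameter at most $D$. Each
$f(\cdot,z):\R^d\to\R$ is convex, and each $f(x,\cdot)$ is $\pi$-integrable.
Subgradients at points of $\X$ have Euclidean norm at most $G$.
\end{assumption}

We fix a measurable oracle $g(x,z)\in\partial f(x,z)$ and write $\Pi_\X$ for
Euclidean projection. The upper bounds do not require reversibility.

\section{Measures of Dependence}\label{sec:dependence}

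Let $\rho$ be the operator norm of $P$ on the mean-zero functions in
$L^2(\pi)$. Total variation is the largest difference in the probability of an
event. Define
\begin{gather*}
 \trel:=\frac1{1-\rho},\qquad
 \tmix(\eps):=\min\Bigl\{k\ge1:\sup_z\norm{P^k(z,\cdot)-\pi}_\TV\le\eps\Bigr\},\\
 \beta(k):=\int\norm{P^k(z,\cdot)-\pi}_\TV\,\pi(dz).
\end{gather*}

The upper bounds use two finer quantities. The \emph{correlation time} is
\[
 \kappa:=1+\sup_h\sum_{k\ge1}\E\norm{P^kh(Z_1)-\pi h},
\]
where $h$ ranges over measurable maps into a Euclidean unit ball of any
dimension. The \emph{long-run variance} of the subgradients is
\[
 \sigma^2:=\sup_{x\in\X}\ \sup_h\ \sup_{n\ge1}\
 \frac1n\E\Bigl\lVert\sum_{t=1}^n\{h(Z_t)-\pi h\}\Bigr\rVert^2,
\]
where now $h$ ranges over measurable selections $h(z)\in\partial f(x,z)$. For a
reversible chain with nonnegative spectrum, the supremum over $n$ is the trace
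of the usual long-run covariance matrix.

\begin{lemma}[Comparison of dependence measures]\label{lem:compare}
Under Assumptions~\ref{ass:markov} and~\ref{ass:loss},
$\kappa\le\min\{\trel,\,4\tmix(1/4)\}$ and $\sigma^2\le2\kappa G^2$.
\end{lemma}

\section{Upper Bounds with an Additive Mixing Cost}\label{sec:upper}

\subsection{A Proximal Step from a Fixed Center}

For $c\in\X$ and $\lambda>0$, let
\[
 p_\lambda(c):=\argmin_{x\in\X}
 \Bigl\{F(x)+\frac{\norm{x-c}^2}{2\lambda}\Bigr\}.
\]
We use two solvers that estimate this point from $n$ consecutive observations.
The \emph{empirical solver} returns the minimizer with $F$ replaced by
$n^{-1}\sum_{t\le n}f(\cdot,Z_t)$. The \emph{one-pass solver} starts from
$x_1=c$, iterates
\begin{equation}\label{eq:sgd}
 x_{t+1}=\Pi_\X\Bigl(x_t-\frac1t\{x_t-c+\lambda g(x_t,Z_t)\}\Bigr),
\end{equation}
and returns $x_{n+1}$. Their noise levels are
\[
 v:=\sigma\quad\text{(empirical)},\qquad
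 v:=G\sqrt{8\kappa}\quad\text{(one-pass)}.
\]
In both cases $\sigma\le v$.

\begin{lemma}[Proximal error]\label{lem:prox}
Under Assumptions~\ref{ass:markov} and~\ref{ass:loss}, for every deterministic
$c\in\X$, $\lambda>0$, and $n\ge1$, the output $\hat x$ of either solver
satisfies
\[
 \E\norm{\hat x-p_\lambda(c)}^2\le\lambda^2v^2/n.
\]
\end{lemma}

The mixing time does not appear. Monotonicity of the subdifferential lets the
proof replace the subgradient at the current iterate by one at $p_\lambda(c)$,
which is a fixed function of the state.

\subsection{Localization across Separated Blocks}

Given an upper bound $\bar v>0$ on $v$ and integers $n,K,b\ge1$, set
\begin{equation}\label{eq:schedule}
\begin{gathered}
 s:=\frac{\bar v}{G\sqrt n},\qquad q:=s^{2^{-K}},\qquad
 r_k:=2^{-k}Dq^{2^k-1},\\
 n_k:=\lceil2^{-k}n\rceil,\qquad \lambda_k:=\frac{r_k\sqrt{n_k}}{\bar v}.
\end{gathered}
\end{equation}
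By Lemma~\ref{lem:prox}, $r_k$ bounds the root mean squared error of a proximal
step with parameters $(\lambda_k,n_k)$.

\begin{algorithm}[H]
\caption{Localization with mixing gaps}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a solver, $G,D,\bar v,n,K,b$, and any $y_0\in\X$.
\FOR{$k=1,\ldots,K$}
 \STATE If $k>1$, discard $b-1$ observations.
 \STATE Run the solver on the next $n_k$ observations with center $y_{k-1}$
 and parameter $\lambda_k$. Call its output $y_k$.
\ENDFOR
\STATE Return $y_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[$K$-phase risk bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:markov} and~\ref{ass:loss} hold and $\bar v\ge v$.
Algorithm~\ref{alg:main} uses at most $n+(K-1)b$ observations, and
\[
 \E\,\Ex(y_K)\le
 6GD\Bigl(\frac{\bar v}{G\sqrt n}\Bigr)^{1-2^{-K}}+(K-1)\,GD\,\beta(b).
\]
\end{theorem}

For small $\eps$, take $K\asymp\log\log(1/\eps)$ and $b=2\tmix(\eps)$. The
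one-pass solver then reaches excess risk $\eps GD$ from
\[
 O\bigl(\kappa\eps^{-2}+\tmix(\eps)\log\log(1/\eps)\bigr)
\]
observations. By Lemma~\ref{lem:compare}, this is never more than
$O(\tmix(1/4)\,\eps^{-2})$. A chain with an arbitrary initial state is handled by
first discarding $\tmix(\eps)$ observations, which adds at most $\eps GD$ to the
bound.

\section{Adaptation to Unknown Dependence}\label{sec:adapt}

Fix a horizon $T\ge16$, and put
\[
 K:=\lceil\log_2\log_2T\rceil,\quad n:=\lfloor T/4\rfloor,\quad
 b:=\lfloor T/(2K)\rfloor,\quad J:=\lceil\log_2n\rceil.
\]
Run $J+1$ copies of Algorithm~\ref{alg:main} on the same trajectory, with
$\bar v_j:=2^jG/\sqrt n$ for $0\le j\le J$. Call their outputs $y^{(j)}$.
Discard $b-1$ further observations, and let $\widehat F$ be the average loss on
the next $n$. At most $2n+Kb\le T$ observations are used.

We select a copy by a rule of the type introduced by \citet{Lepski1991}. Let
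$a_j:=12GD\,2^j/n$, and call an index $l$ \emph{admissible} if
\[
 \widehat F(y^{(l)})\le\widehat F(y^{(i)})+2a_i\qquad\text{for all }i>l.
\]
Let $\hat\jmath$ be the smallest $j$ such that $j,j+1,\ldots,J$ are all
admissible.

\begin{theorem}[Adaptive risk bound]\label{thm:adapt}
Under Assumptions~\ref{ass:markov} and~\ref{ass:loss}, for either solver and an
absolute constant $C$,
\[
 \E\,\Ex(y^{(\hat\jmath)})\le
 C\Bigl(\frac{vD}{\sqrt T}+\frac{GD}T\Bigr)+K\,GD\,\beta(b).
\]
\end{theorem}

The only numerical inputs are $T$, $G$, and $D$. The last term is at most
$KGD/T$ once $T\ge2K\tmix(1/T)$. For the empirical solver, the leading error is
then $\sigma D/\sqrt T$. With the one-pass solver, the whole procedure is online,
with $O(\log T)$ stored vectors and $O(\log T)$ loss or subgradient evaluations
per observation.

\section{Lower Bounds and the Minimax Sample Complexity}\label{sec:lower}

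\subsection{Lower Bound for All Learners}

In this section $\X$ is the unit ball and $G=1$. The learner may know $P$ and may
randomize. At time $t$ it sees $Z_t$ and the entire function $f(\cdot,Z_t)$. It
does not know the losses attached to unvisited states. Regarding
$(Z_t,f(\cdot,Z_t))$ as the state shows that the lower bounds also cover the
usual model with a known loss and an unknown chain.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $C_0,C_1$ with the following property. Let
$\theta\ge2$, $\eps\in(0,1/2)$, and integers $T,\tau\ge1$ satisfy
\begin{equation}\label{eq:range}
 \tau\ge C_0\,\theta\log\{(2+T/\theta)/\eps\},
\end{equation}
and put $K:=1+\lfloor C_1T/\tau\rfloor$. There are a dimension $d$ and a finite
reversible chain with $\trel\le\theta$ and $\tmix(\eps)\le\tau$ such that, for
every learner, some convex $1$-Lipschitz losses make its output $\hat x$ satisfy
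\[
 \Pr\Bigl\{\Ex(\hat x)\ge\tfrac18(1+4T/\theta)^{-(1-2^{-K})/2}\Bigr\}\ge\frac14.
\]
\end{theorem}

The chain is a lazy walk on an expander. Each vertex reveals the optimal
direction plus a noise direction of its own. It also penalizes the noise
directions of distant vertices. Thus the population risk penalizes all noise,
while a short trajectory sees no penalty on the noise it has collected. A distant
vertex does reveal that penalty, but with new noise indexed by a pair of
vertices. A third distant vertex is needed to expose the new noise, and so on. A
trajectory with at most $K$ mutually distant vertices leaves one direction along
which every observed loss is constant. A good output must have the correct sign
in that direction.

\subsection{Sample Complexity}

Let $N(\eps,\theta,\tau)$ be the least $T$ for which some learner guarantees
$\E\,\Ex(\hat x)\le\eps$ in every dimension, for all convex $1$-Lipschitz losses
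and all stationary chains with $\trel\le\theta$ and $\tmix(\eps)\le\tau$.

\begin{corollary}[Minimax sample complexity]\label{cor:main}
For $0<\eps\le1/64$, $\theta\ge2$, and integer
$\tau\ge6C_0\theta\log(1/\eps)$,
\[
 N(\eps,\theta,\tau)\asymp
 \min_{K\in\{1,2,\ldots\}}\Bigl\{\theta\,\eps^{-2-2/(2^K-1)}+(K-1)\tau\Bigr\},
\]
with absolute implied constants. Algorithm~\ref{alg:main} with the one-pass
solver attains the upper bound.
\end{corollary}

The restriction on $\tau$ is the natural one up to its constant, because every
finite reversible chain has $\tmix(\eps)\ge(\trel-1)\log\{1/(2\eps)\}$
\citep[Chapter 12]{LevinPeres2017}. Some restriction on $\theta$ is also needed,
since $\trel=1$ means independent sampling.

\subsection{Smooth Losses before Mixing}

\begin{proposition}[Smooth losses]\label{prop:smooth}
In the setting of Theorem~\ref{thm:lower}, suppose $\theta\le T<\tau/C_1$.
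Restrict the losses to those that also have $1$-Lipschitz gradients. The minimax
expected excess risk over chains with $\trel\le\theta$ and $\tmix(\eps)\le\tau$
is then $\Theta((\theta/T)^{1/3})$. The lower bound holds for convex quadratic
losses.
\end{proposition}

\section{Discussion}

The two time scales have different roles in convex learning. The relaxation time
sets the accuracy of a proximal step. The mixing time limits how many such steps
can be based on effectively independent data. About $\log\log(1/\eps)$ steps
recover the accuracy of mean estimation, and Corollary~\ref{cor:main} gives the
cost of having fewer.

The hard instances have exponentially large dimension, so the optimal dependence
on a moderate dimension is not determined here. For smooth losses, we have
identified the rate only before the first mixing time. The bound in terms of
$\sigma$ uses the empirical solver, which stores a block of observations. Whether
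a one-pass method can attain $(\sigma+G)D/\sqrt T$ with the same mixing cost
remains open.

\appendix

\section{Proofs of the Upper Bounds}

We use the following form of the interchange of subdifferential and expectation
\citep{Bertsekas1973,Rockafellar1982}. Under Assumption~\ref{ass:loss}, every
element of $\partial F(x)$ equals $\pi h$ for some measurable selection
$h(z)\in\partial f(x,z)$. We also use two standard facts about
$\delta(k):=\sup_z\norm{P^k(z,\cdot)-\pi}_\TV$
\citep[Chapter 4]{LevinPeres2017}:
\begin{equation}\label{eq:submult}
 \delta(2k)\le2\delta(k)^2,\qquad
 \delta(k)\le2^{-\lfloor k/\tmix(1/4)\rfloor}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\norm h\le1$ pointwise and put $\xi:=h-\pi h$, so that
$\E\norm{\xi(Z_1)}^2\le1$. Applying the definition of $\rho$ to each coordinate
gives $\E\norm{P^k\xi(Z_1)}\le\rho^k$, and hence $\kappa\le\trel$. Also
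$\norm{P^k\xi(z)}\le2\delta(k)$, and summing \eqref{eq:submult} gives
$\kappa\le4\tmix(1/4)$. Finally,
\[
 |\E\ip{\xi(Z_1)}{\xi(Z_{1+k})}|=|\E\ip{h(Z_1)}{P^k\xi(Z_1)}|
 \le\E\norm{P^k\xi(Z_1)}.
\]
Thus $\E\norm{\sum_{t\le n}\xi(Z_t)}^2\le n\{1+2(\kappa-1)\}$. Rescaling by $G$
gives the bound on $\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Write $p=p_\lambda(c)$. By optimality and the interchange result, there is a
selection $h(z)\in\partial f(p,z)$ whose mean $\bar h$ satisfies
\begin{equation}\label{eq:opt}
 \ip{\lambda\bar h+p-c}{x-p}\ge0\qquad\text{for all }x\in\X.
\end{equation}
Put $\xi:=h-\bar h$ and $\bar\xi:=n^{-1}\sum_{t\le n}\xi(Z_t)$.

\emph{Empirical solver.} Some subgradient $\hat g$ of the empirical risk at
$\hat x$ satisfies $\ip{\lambda\hat g+\hat x-c}{p-\hat x}\ge0$. Adding
\eqref{eq:opt} at $x=\hat x$ gives
$\norm{\hat x-p}^2\le\lambda\ip{\bar h-\hat g}{\hat x-p}$. The vector
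$\bar h+\bar\xi$ is a subgradient of the empirical risk at $p$, so monotonicity
gives $\ip{\hat g-\bar h-\bar\xi}{\hat x-p}\ge0$. Therefore
\begin{equation}\label{eq:erm}
 \norm{\hat x-p}\le\lambda\norm{\bar\xi},
\end{equation}
and $\E\norm{\bar\xi}^2\le\sigma^2/n$.

\emph{One-pass solver.} By \eqref{eq:opt},
$p=\Pi_\X(p-t^{-1}\{p-c+\lambda\bar h\})$ for every $t\ge1$. Let
$u_t:=(t-1)(x_t-p)$ and $g_t:=g(x_t,Z_t)$. Nonexpansiveness of the projection
gives $\norm{u_{t+1}}\le\norm{u_t-\lambda(g_t-\bar h)}$. Monotonicity gives
$\ip{u_t}{g_t-h(Z_t)}\ge0$. Hence
\begin{equation}\label{eq:energy}
 \norm{u_{t+1}}^2\le\norm{u_t}^2-2\lambda\ip{u_t}{\xi(Z_t)}+4\lambda^2G^2.
\end{equation}

Induction in \eqref{eq:sgd} shows that $\norm{x_t-c}\le\lambda G$, and so
$t\norm{x_{t+1}-x_t}\le2\lambda G$. Since $p=\Pi_\X(c-\lambda\bar h)$, we also
have $\norm{p-c}\le\lambda G$. The increment
\[
 u_{t+1}-u_t=t(x_{t+1}-x_t)+(x_t-p)
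\]
therefore has norm at most $4\lambda G$. It is a function of $Z_1,\ldots,Z_t$.
Using $u_1=0$ and the Markov property,
\[
 \Bigl|\sum_{t=1}^n\E\ip{u_t}{\xi(Z_t)}\Bigr|
 =\Bigl|\sum_{i=1}^{n-1}\sum_{k=1}^{n-i}
   \E\ip{u_{i+1}-u_i}{P^k\xi(Z_i)}\Bigr|
 \le4\lambda G^2(\kappa-1)n.
\]
Summing \eqref{eq:energy} gives $\E\norm{u_{n+1}}^2\le8\kappa\lambda^2G^2n$.
Dividing by $n^2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\sum_kn_k\le n+K-1$, and $(K-1)(b-1)$ observations are discarded. This
gives the sample count.

Each block after the first starts $b$ steps after the preceding block ends.
Replace the kernel $P^b$ across these gaps by an independent draw from $\pi$,
one gap at a time. The last state of every block has law $\pi$, so each
replacement changes the joint law by at most $\beta(b)$ in total variation.
Since $0\le\Ex\le GD$, the expected risk changes by at most $(K-1)GD\beta(b)$.
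We may therefore assume that the blocks are independent stationary segments.

Let $p_0$ minimize $F$ over $\X$. Put $p_k:=p_{\lambda_k}(y_{k-1})$ and
$\eta_k:=\norm{y_k-p_k}$. Then $\eta_0\le D=r_0$. For $k\ge1$,
Lemma~\ref{lem:prox}, applied conditionally on the earlier blocks, gives
\begin{equation}\label{eq:radii}
 \E\eta_k^2\le(v/\bar v)^2r_k^2.
\end{equation}
Comparing $p_k$ with $p_{k-1}$ in the $k$th proximal problem gives
$F(p_k)\le F(p_{k-1})+\eta_{k-1}^2/(2\lambda_k)$. Consequently,
\begin{equation}\label{eq:path}
 \Ex(y_K)\le\sum_{k=1}^K\frac{\eta_{k-1}^2}{2\lambda_k}+G\eta_K.
\end{equation}
The schedule \eqref{eq:schedule} satisfies $r_{k-1}^2/r_k=4D2^{-k}/q$ and
$\bar v/\sqrt{n_k}\le2^{k/2}Gs$. Since $q^{2^K}=s$, it also satisfies
$r_K=2^{-K}Ds/q$. Thus
\begin{equation}\label{eq:budget}
 \sum_{k=1}^K\frac{r_{k-1}^2}{2\lambda_k}+Gr_K
 \le\frac{GDs}q\Bigl(2\sum_{k\ge1}2^{-k/2}+\frac12\Bigr)
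 \le6GD\,s^{1-2^{-K}}.
\end{equation}
Taking expectations in \eqref{eq:path} completes the proof.
\end{proof}

\section{Proof of the Adaptive Bound}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
As above, we may take the $K$ training blocks and the validation block to be
independent, at a cost of $KGD\beta(b)$. If $v>\bar v_J$, then $v>G\sqrt n$ and
the claim follows from $\Ex\le GD$. Otherwise, let $j_*$ be the least index with
$\bar v_{j_*}\ge v$. Put $a_*:=a_{j_*}$ and $e_j:=\Ex(y^{(j)})$. Since
\[
 a_*\le\max\{12GD/n,\ 24vD/\sqrt n\},
\]
it suffices to show that $\E e_{\hat\jmath}\le13a_*$.

\emph{Training error.} Copy $j$ has $s=2^j/n$, so
$s^{-2^{-K}}\le n^{2^{-K}}\le2$. The right side of \eqref{eq:budget} is therefore
at most $a_j$. In \eqref{eq:path}, use $\eta_0\le r_0$ and
$\eta_K\le r_K/2+\eta_K^2/(2r_K)$. Let $Y_j\ge0$ collect the terms involving
$\eta_1^2,\ldots,\eta_K^2$. By \eqref{eq:radii} and \eqref{eq:budget},
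\begin{equation}\label{eq:train}
 e_j\le a_j+Y_j,\qquad
 \E Y_j\le(v/\bar v_j)^2a_j\le a_*^2/a_j\qquad(j\ge j_*).
\end{equation}

\emph{Validation error.} Let
$H_{li}:=\widehat F(y^{(l)})-\widehat F(y^{(i)})-(e_l-e_i)$. For $x,x'\in\X$,
convexity gives
\[
 f(x,z)-f(x',z)=\int_0^1\ip{g(x'+u(x-x'),z)}{x-x'}\,du.
\]
By Minkowski's inequality and the definition of $\sigma$, the second moment of
$H_{li}$ given the training blocks is at most $\sigma^2D^2/n\le a_*^2$.

\emph{The case $\hat\jmath>j_*$.} If $\hat\jmath=l+1$ with $l\ge j_*$, then $l$
is not admissible. For some $i>l$, we thus have $e_l+H_{li}>2a_i$. Since
$a_i\ge2a_l$, \eqref{eq:train} forces $Y_l>a_l$ or $H_{li}>a_i$. Markov's and
Chebyshev's inequalities give
\[
 \Pr(\hat\jmath=l+1)\le\frac{a_*^2}{a_l^2}+\sum_{i>l}\frac{a_*^2}{a_i^2}
 \le\frac{4a_*^2}{3a_l^2}.
\]
Using \eqref{eq:train} again,
\[
 \E[e_{\hat\jmath}\mathbf1\{\hat\jmath>j_*\}]
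 \le\sum_{l\ge j_*}\Bigl(a_{l+1}\frac{4a_*^2}{3a_l^2}
   +\frac{a_*^2}{a_{l+1}}\Bigr)\le7a_*.
\]

\emph{The case $\hat\jmath\le j_*$.} For $u>0$, let $l(u)$ be the largest
$l<j_*$ with $e_l>e_{j_*}+2a_*+u$, if there is one. This index depends only on
the training blocks. Suppose $\hat\jmath\le j_*$ and
$e_{\hat\jmath}>e_{j_*}+2a_*+u$. Then $l(u)$ exists and is at least
$\hat\jmath$, so it is admissible. It follows that $H_{l(u),j_*}<-u$, an event
of probability at most $\min\{1,a_*^2/u^2\}$. Integrating over $u$ gives
\[
 \E[e_{\hat\jmath}\mathbf1\{\hat\jmath\le j_*\}]
 \le\E e_{j_*}+2a_*+2a_*\le6a_*.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds and Their Consequences}

For every integer $m\ge2$ there is an $8$-regular multigraph on $m^2$ vertices
whose nontrivial adjacency eigenvalues have absolute value at most $5\sqrt2$.
This is the Margulis--Gabber--Galil graph; see \citet[Theorem 8.2]{Hoory2006}.
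Let $W$ be the sixth power of its random-walk matrix. Then $W$ is symmetric and
stochastic, it has at most $\Delta:=8^6$ nonzero entries per row, and its
nontrivial eigenvalues lie in $[0,1/2]$. Distances between vertices refer to the
graph of nonzero entries of $W$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the chain.} Put $\ell:=\tau/\theta$,
$m:=\lfloor e^{\ell/2}\rfloor$, and $M:=m^2\ge e^\ell/4$. Define
\[
 P:=(1-2/\theta)I+(2/\theta)W.
\]
This chain is reversible for the uniform law, and its nontrivial eigenvalues lie
in $[0,1-1/\theta]$. Hence $\trel\le\theta$. By Cauchy--Schwarz,
\[
 \norm{P^\tau(z,\cdot)-\pi}_\TV\le\sqrt M\,e^{-\ell}\le e^{-\ell/2}\le\eps,
\]
so $\tmix(\eps)\le\tau$.

Set
\[
 R:=\Bigl\lfloor\frac{\ell}{4\log(\Delta+1)}\Bigr\rfloor,\qquad
 C_1:=16\log(\Delta+1),\qquad n:=1+4T/\theta.
\]
A ball of radius $R$ has at most $B:=(\Delta+1)^R\le e^{\ell/4}$ vertices. If
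$C_0$ is large enough, \eqref{eq:range} implies $K\le n$ and
\begin{equation}\label{eq:small}
 \frac{KB}M\le4ne^{-3\ell/4}\le\frac1{128n}.
\end{equation}

Call a set of vertices \emph{separated} if all its pairwise distances exceed
$R$. Generate the chain by taking a $W$-step with probability $2/\theta$ and
staying put otherwise. Let $\mathcal A$ be the event that at most $4T/\theta$ of
the first $T-1$ transitions are $W$-steps. Markov's inequality gives
$\Pr(\mathcal A)\ge1/2$.

On $\mathcal A$, the visited set $V:=\{Z_1,\ldots,Z_T\}$ has at most $n$
elements. List the initial vertex and the vertex reached by each $W$-step, and
split the list into consecutive groups of $R+1$ entries, the last possibly
shorter. Each group has diameter at most $R$. The number of groups is at most
\[
 1+\Bigl\lfloor\frac{4T}{\theta(R+1)}\Bigr\rfloor\le K.
\]
Thus, on $\mathcal A$, every separated subset of $V$ has at most $K$ elements.

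\emph{Step 2: the losses.} Index the coordinates of $\R^d$ by the separated sets
$S$ with $0\le|S|\le K$. For a vector $x$, write $x_+$ for its part on the
nonempty sets, and put $x_S:=0$ when $|S|=K+1$. Define
\[
 w_j:=n^{(2^{j-K}-1)/2},\qquad 0\le j\le K.
\]
Then $n^{-1/2}\le w_0\le\cdots\le w_K=1$, and summing exponents gives
\begin{equation}\label{eq:weights}
 n^{j/2}\prod_{i<j}w_i=\frac{w_j}{w_0}.
\end{equation}
Say that a vertex $z$ is \emph{far} from $S$ if its distance to every element of
$S$ exceeds $R$. Every vertex is far from $\emptyset$. Define linear maps
\[
 (L_zx)_S:=\mathbf1\{z\text{ is far from }S\}
   \bigl(w_{|S|}x_S-x_{S\cup\{z\}}\bigr),\qquad
 (\Lambda x)_S:=w_{|S|}x_S,
\]
and let
\[
 \phi(y):=-y_\emptyset+\sqrt3\,\norm{y_+},\qquad
 f(x,z):=\tfrac14\phi(L_zx).
\]
The function $\phi$ is convex and $2$-Lipschitz. The map $S\mapsto S\cup\{z\}$
is injective on the sets from which $z$ is far, so $\norm{L_z}\le2$. Hence each
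loss is convex and $1$-Lipschitz.

\emph{Step 3: the population risk.} Let $z$ be uniform and $\norm x\le1$. The
entry of $L_zx-\Lambda x$ at $S$ is $-x_{S\cup\{z\}}$ if $z$ is far from $S$,
and $-w_{|S|}x_S$ otherwise. A given set contains $z$ with probability at most
$K/M$, and $z$ fails to be far from it with probability at most $KB/M$.
Therefore $\E\norm{L_zx-\Lambda x}^2\le2KB/M$. By \eqref{eq:small},
\begin{equation}\label{eq:population}
 \bigl|F(x)-\tfrac14\phi(\Lambda x)\bigr|
 \le\frac12\sqrt{\frac{2KB}M}\le\frac1{16\sqrt n}\le\frac{w_0}{16}.
\end{equation}
Taking $x$ to be the unit vector at $\emptyset$ gives
$\min_\X F\le-w_0/4+w_0/16$.

\emph{Step 4: a direction that the sample does not see.} Fix a trajectory in
$\mathcal A$ and define
\[
 \nu_S:=\mathbf1\{S\subseteq V\}\prod_{i<|S|}w_i.
\]
In particular, $\nu_\emptyset=1$. We claim that
\begin{equation}\label{eq:null}
 L_z\nu=0\qquad\text{for every }z\in V.
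\end{equation}
Let $z\in V$ be far from $S$. If $S\not\subseteq V$, then
$\nu_S=\nu_{S\cup\{z\}}=0$. If $S\subseteq V$, then $S\cup\{z\}$ is a separated
subset of $V$. It has at most $K$ elements by Step 1, so
$\nu_{S\cup\{z\}}=w_{|S|}\nu_S$. This proves \eqref{eq:null}.

The set $V$ has at most $n^j/j!$ subsets of size $j$. By \eqref{eq:weights},
\[
 \sum_{S\ne\emptyset}\frac{\nu_S^2}{w_{|S|}^2}
 \le\frac1{w_0^2}\sum_{j\ge1}\frac1{j!}\le\frac3{w_0^2}.
\]
For $y=\Lambda x$, Cauchy--Schwarz now gives
\[
 w_0\ip x\nu\ge y_\emptyset-\sqrt3\,\norm{y_+}=-\phi(\Lambda x).
\]
Thus $\ip x\nu\le0$ implies $\phi(\Lambda x)\ge0$. Combining this with Step 3,
\begin{equation}\label{eq:half}
 x\in\X,\quad\ip x\nu\le0\qquad\Longrightarrow\qquad\Ex(x)\ge w_0/8.
\end{equation}

\emph{Step 5: reflection.} Draw $U$ from Haar measure on the orthogonal group,
independently of the chain and of the learner's randomness. Give the learner the
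losses $x\mapsto f(U^\top x,z)$. Its excess risk is $\Ex(U^\top\hat x)$.

Condition on a trajectory in $\mathcal A$ and on the learner's randomness. Let
$Q:=I-2\nu\nu^\top/\norm\nu^2$. By \eqref{eq:null}, $L_zQ=L_z$ for every
$z\in V$. The matrices $U$ and $UQ$ therefore produce identical observations and
the same output $\hat x$. They have the same distribution, and
\[
 \ip{(UQ)^\top\hat x}\nu=-\ip{U^\top\hat x}\nu.
\]
Hence $\ip{U^\top\hat x}\nu\le0$ with conditional probability at least $1/2$. By
\eqref{eq:half}, the excess risk is at least $w_0/8$ with overall probability at
least $1/4$. The same bound then holds for some fixed $U$. Since
$w_0=n^{-(1-2^{-K})/2}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Write
\[
 \gamma_K:=\frac2{1-2^{-K}}=2+\frac2{2^K-1}\in(2,4],\qquad
 \Phi_K:=\theta\eps^{-\gamma_K}+(K-1)\tau.
\]

For the upper bound, let $K_\eps$ be the least $K$ with
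$2^K-1\ge\log_2(1/\eps)$. Then $\eps^{-\gamma_{K_\eps}}\le4\eps^{-2}$, so
$\Phi_{K_\eps}\le4\Phi_K$ for all $K\ge K_\eps$. It suffices to treat
$K\le K_\eps$, for which $K-1\le\log_2(1/\eps)\le1/(8\eps)$. Apply
Theorem~\ref{thm:upper} with the one-pass solver, $GD=2$, and
\[
 \bar v=\sqrt{8\theta},\qquad
 n=\lceil8\theta(24/\eps)^{\gamma_K}\rceil,\qquad b=2\tau.
\]
The first term of the bound is at most $\eps/2$. By \eqref{eq:submult}, the
second is at most $4(K-1)\eps^2\le\eps/2$. The number of observations is
$O(\Phi_K)$.

For the lower bound, suppose $T$ observations suffice. If
$T\ge\theta\eps^{-4}=\Phi_1$, there is nothing to prove. Otherwise
$(2+T/\theta)/\eps\le\eps^{-6}$, so \eqref{eq:range} holds. With $K$ as in
Theorem~\ref{thm:lower}, we obtain
\[
 1+4T/\theta\ge(32\eps)^{-\gamma_K}\ge4.
\]
Thus $T$ is at least an absolute constant times $\theta\eps^{-\gamma_K}$. The
definition of $K$ also gives $T\ge(K-1)\tau/C_1$. Hence $T\gtrsim\Phi_K$.
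\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
For the upper bound, run the empirical solver once on all $T$ observations. Use
the notation of the proof of Lemma~\ref{lem:prox}, so that $\bar h=\nabla F(p)$.
Smoothness gives
\[
 F(\hat x)\le F(p)+\ip{\bar h}{\hat x-p}+\tfrac12\norm{\hat x-p}^2.
\]
Convexity of the empirical risk and optimality of $\hat x$ give
$\ip{\bar h+\bar\xi}{\hat x-p}\le\norm{p-c}^2/(2\lambda)$. Optimality of $p$
gives $\Ex(p)+\norm{p-c}^2/(2\lambda)\le2/\lambda$. Together with
\eqref{eq:erm} and Lemma~\ref{lem:compare}, these inequalities yield
\[
 \E\,\Ex(\hat x)\le\frac2\lambda
 +\Bigl(\lambda+\frac{\lambda^2}2\Bigr)\frac{2\theta}T.
\]
The choice $\lambda=(T/\theta)^{1/3}\ge1$ gives the bound $5(\theta/T)^{1/3}$.

For the lower bound, use the chain and coordinates from the proof of
Theorem~\ref{thm:lower}. Here $K=1$. Put $\alpha:=n^{-1/3}$ and
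\[
 f(x,z):=\frac14\Bigl(-\alpha x_\emptyset+x_{\{z\}}
   +\frac12\sum_{z':\,\mathrm{dist}(z,z')>R}x_{\{z'\}}^2\Bigr).
\]
These convex quadratics satisfy both Lipschitz conditions on $\X$. By
\eqref{eq:small}, for $x\in\X$,
\[
 \Bigl|F(x)-\frac14\Bigl(-\alpha x_\emptyset+\frac12\norm{x_+}^2\Bigr)\Bigr|
 \le\frac14\Bigl(\frac1{\sqrt M}+\frac B{2M}\Bigr)
 \le\frac38\sqrt{\frac BM}\le\frac\alpha{30}.
\]
Let $\nu_\emptyset:=1$ and $\nu_{\{z\}}:=\alpha\mathbf1\{z\in V\}$. On
$\mathcal A$, the set $V$ has diameter at most $R$, so every observed loss is
invariant under translation along $\nu$. If $\ip x\nu\le0$, then
$x_\emptyset\le\alpha\sqrt n\,\norm{x_+}$, and hence
\[
 -\alpha x_\emptyset+\tfrac12\norm{x_+}^2\ge-\alpha^4n/2=-\alpha/2.
\]
Comparison with the unit vector at $\emptyset$ gives
$\Ex(x)\ge\alpha/8-\alpha/15\ge\alpha/20$. The reflection argument of Step 5 now
gives expected excess risk at least $\alpha/80$. Since $n\le5T/\theta$, this
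proves the claim.
\end{proof}

\end{document}
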